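# ON THE RATE OF CONVERGENCE OF COMBINED CONJUGATE GRADIENT AND QUASI-NEWTON METHODS UNDER QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that combine conjugate gradient steps with quasi-Newton updates are known to converge $n$-step quadratically to a minimizer with a positive definite Hessian. Here positive definiteness is replaced by quadratic growth away from the set of minimizers, so that the function may be nonconvex and the minimizers may form a continuum. For a Lipschitz Hessian of rank $m$ at the minimizer, asymptotically exact line searches and a sufficiently close starting point, it is shown that the error is squared in the first $m$ steps of every cycle of length at least $m$.

The matrices stay bounded even if they are never reset. In that case, with exact searches, an update after the first step of each cycle makes the rate superquadratic. Restarted conjugate gradients and Broyden's restricted class are special cases.

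If the matrix is reset infinitely often, the quadratic rate eventually holds for every run that converges to such a minimizer. An example shows that without resets a convergent BFGS run may be only linearly convergent.

## TABLE OF CONTENTS

I. Introduction

II. Combined Methods

III. Local Convergence

IV. Rate of Convergence

V. Resetting

References

## CHAPTER I. INTRODUCTION

Conjugate gradient (CG) methods minimize a function $f:\mathbb R^n\to\mathbb R$ with a few vectors of storage, while quasi-Newton (QN) methods pay for their greater speed with a matrix. Buckley [1] and Nazareth [2] proposed algorithms between the two. Nocedal [3] analyzed them as the Interleaved method and the variable storage conjugate gradient (VSCG) method. His main result on their speed [3, Theorem 7.6] is the estimate

$$\|x_{i+n}-x^*\|\le C\|x_i-x^*\|^2,\qquad i\equiv0 \pmod n. \tag{1.1}$$

It assumes a close starting point, asymptotically exact line searches, and a Hessian that is positive definite and Lipschitz continuous at $x^*$. The proof is outlined for one implementation, in which the matrix is discarded periodically.

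Cohen [4] had obtained (1.1) for restarted CG and Burmeister [5] for the DFP method. Stoer [6] derived it from quadratic termination for a general class of algorithms. Termination with variable storage was studied further in [7] and [8]. For full QN methods, estimates sharper than (1.1) are due to Ritter [9] and Powell [10]. Limits to such estimates are found in [11] and [12], and global rates in [13] and [14]. All of this work concerns a positive definite Hessian.

That hypothesis excludes every problem whose minimizers are not isolated. We will replace it by the following one. The gradient of $f$ is denoted by $g$ and the Hessian by $h$.

**Assumption 1.2** The point $x^*$ is a local minimizer of $f$ with value $f^*$, and $f\in C^2$ near $x^*$. Let $S$ be the set of points of a small closed ball about $x^*$ at which $f=f^*$. There are $c,\Lambda>0$ such that, for all $x$ and all $\bar x\in S$ near $x^*$,

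1. $f(x)-f^*\ge c\,\mathrm{dist}(x,S)^2$,
2. $\|h(x)-h(\bar x)\|\le\Lambda\|x-\bar x\|$.

We write $m$ for the rank of $h(x^*)$ and exclude the trivial case $m=0$.

For $m=n$ this is the assumption of [3]. An example with $m<n$ is $f=\frac12\|F\|^2$, where $F:\mathbb R^n\to\mathbb R^m$ is smooth and has a zero with surjective Jacobian. For $C^2$ functions, condition 1 is equivalent to the local Polyak–Łojasiewicz inequality [15].

Under conditions of this kind, fast convergence is known for regularized Newton methods [16], [17]. The closest result is that of Rebjock and Boumal [18]. They prove superlinear convergence of a trust region method in which linear CG is applied to the Hessian and stopped early. Walker and Watson [19] treat secant methods for underdetermined equations, started from a good approximate Jacobian. We know of no corresponding result for nonlinear CG, for the combined methods, or for the unmodified BFGS and DFP methods.

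Our main result is Theorem 4.2. Under Assumption 1.2, with asymptotically exact searches and a close starting point, the iterates converge to some $x_\infty\in S$, and

$$\|x_{i+m}-x_\infty\|\le C\,\|x_i-x_\infty\|\,\big(\|x_{i+1}-x_\infty\|+|\mu_i|\big) \tag{1.3}$$

whenever a cycle of at least $m$ steps begins at $x_i$. Here $\mu_i=O(\|g(x_i)\|)$ is the relative error of the line search, so the right side is $O(\|x_i-x_\infty\|^2)$. Thus the Hessian may be singular, its rank replaces the dimension, and the matrix need not be discarded. Even for $m=n$ the conclusion is stronger than (1.1) when the searches are exact (Corollary 4.9).

As in [3], the constants are not explicit and the neighborhood depends on the starting matrix. Chapter V shows that in the singular case this dependence cannot be removed.

We put $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Positive definite matrices are understood to be symmetric. Broyden's restricted class of updates is

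$$U_\phi(H,s,y)=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{s^Ty}+\phi\,(y^THy)\,ww^T,\qquad w=\frac{s}{s^Ty}-\frac{Hy}{y^THy}, \tag{1.4}$$

with $0\le\phi\le1$. The value $\phi=0$ gives DFP and $\phi=1$ gives BFGS. If $H$ is positive definite and $s^Ty>0$, the new matrix is positive definite and maps $y$ to $s$.

## CHAPTER II. COMBINED METHODS

In this chapter we describe one iteration that contains both families, and examine it on a quadratic function with a singular Hessian.

### A. The General Iteration

**Algorithm A:** A point $x_0$, a positive definite $H_0$, an integer $N\ge1$ and a number $a>0$ are given. For $k=0,1,\dots$, as long as $g_k\ne0$:

(a) If $k\ge1$, the matrix is *kept*, $H_k=H_{k-1}$; or *updated*, $H_k=U_{\phi_k}(H_{k-1},s_{k-1},y_{k-1})$; or *reset*, $H_k=H_0$.

(b) The direction is one of

$$\begin{aligned}&\text{QN step:}&&d_k=-G_kg_k,&&G_k=H_k,\\&\text{CG step:}&&d_k=-G_kg_k+\beta_kd_{k-1},&&G_k=H_{k-1}.\end{aligned}\tag{2.1}$$

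Step $0$ is a QN step, and so is step $k$ whenever $H_k$ is reset. Any $N$ consecutive steps include a QN step.

(c) With $\gamma_k=g_k^TG_kg_k$, the coefficient $\beta_k$ is one of

$$\frac{\gamma_k}{\gamma_{k-1}},\qquad\frac{y_{k-1}^TG_kg_k}{\gamma_{k-1}},\qquad\frac{y_{k-1}^TG_kg_k}{y_{k-1}^Td_{k-1}}. \tag{2.2}$$

The first (Fletcher–Reeves) is always allowed. The other two (Polak–Ribière and Hestenes–Stiefel) are allowed when $|\mu_{k-1}|\le a\|g_k\|$.

(d) For some $|\mu_k|\le1/3$ we set $x_{k+1}=x_k+\alpha_kd_k$, where

$$\alpha_k=\min\{t>0:\ g(x_k+td_k)^Td_k=\mu_k\,g_k^Td_k\}. \tag{2.3}$$

The search is called *exact* if $\mu_k=0$. The choices in the algorithm may be made in any manner. If $g_k=0$ we put $x_j=x_k$ for $j>k$.

We say that step $k\ge1$ is *linked* in either of two cases:

- it is a CG step;
- it is a QN step, $H_k$ is an update, and this update is BFGS if step $k-1$ was a CG step.

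An index $i$ is *leading* if step $i$ is a QN step and steps $i+1,\dots,i+m-1$, as far as they are performed, are linked. The principal cases are the following.

1. *Restarted CG.* The matrix is always kept, and the QN steps are those with $k\equiv0\pmod N$.
2. *The Interleaved method.* A cycle of $N$ steps begins at $x_i$ with a QN step, the matrix being carried over or reset. Then $H_{i+1},\dots,H_{i+r}$ are updates, each followed by a QN step. The remaining steps are CG steps with the matrix kept. The method of [3, Theorem 7.6] has $N=n$, BFGS updates and the Fletcher–Reeves coefficient, which we measure in the current metric as in [3, (2.3)].
3. *The VSCG method.* The QN steps are those with $k\equiv0\pmod N$, and updates are made at will.
4. *Broyden's restricted class.* Every matrix after $H_0$ is an update and every step is a QN step.

In the first three cases all multiples of $N$ are leading, provided that $N\ge m$. In the fourth, every index is leading.

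### B. Singular Quadratic Functions

The first lemma adapts Theorems 5.17 and 5.36 of [3].

**Lemma 2.4** Let $A$ be positive semidefinite of rank $m$. Apply Algorithm A with exact searches to $\frac12(x-\bar x)^TA(x-\bar x)$, and let the index $0$ be leading. Then $g_k=0$ for some $k\le m$.

**Proof:** Write $H=H_0$. Consider first the CG method in the metric $H$, with gradients $g_j$ and directions

$$p_0=-Hg_0,\qquad p_j=-Hg_j+\frac{g_j^THg_j}{-g_{j-1}^Tp_{j-1}}\,p_{j-1}.$$

In the variables $H^{-1/2}x$ this is ordinary CG. Its gradients and directions lie in the range of $H^{1/2}AH^{1/2}$, on which that matrix is positive definite. Hence [20] it terminates within $m$ steps, and

$$g_j^THg_l=g_j^Tp_l=p_j^TAp_l=0\qquad(l<j). \tag{2.5}$$

We show by induction that, until termination, $d_k$ is a positive multiple of $p_k$ and $H_kg_j=Hg_j$ for all $j>k$. This is clear for $k=0$. Assume it up to $k-1$, so that the two methods agree up to $x_k$.

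An update does not change the action of $H_{k-1}$ on vectors orthogonal to $s_{k-1}$ and $H_{k-1}y_{k-1}$. By (2.5) and the induction hypothesis, each $g_j$ with $j>k$ is such a vector. This proves the second claim.

If step $k$ is a CG step, then $G_kg_k=Hg_k$. All numerators in (2.2) equal $g_k^THg_k$ and all denominators equal $-g_{k-1}^Td_{k-1}$. Hence $d_k=p_k$.

If step $k$ is a QN step, then $d_k$ lies in the span of $Hg_k$ and $s_{k-1}$. For BFGS this follows from (1.4) and $s_{k-1}^Tg_k=0$. For any other update, step $k-1$ was a QN step, so $H_{k-1}y_{k-1}=Hg_k+d_{k-1}$ is itself in that span. Moreover $y_{k-1}^Td_k=-s_{k-1}^Tg_k=0$. The vectors of the span that are orthogonal to $y_{k-1}$ are the multiples of $p_k$. Since $d_k$ and $p_k$ are both descent directions, the multiple is positive. ///

Now let $A=\mathrm{diag}(I_m,0)$, and split vectors accordingly as $x=(x',x'')$. Every positive definite matrix has a unique representation

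$$H=EKE^T+\begin{pmatrix}0&0\\0&Z\end{pmatrix},\qquad E=\begin{pmatrix}I_m\\W\end{pmatrix}, \tag{2.6}$$

with $K$ and $Z$ positive definite. Here $K$ is the leading block of $H$ and $Z$ is its Schur complement. The map $H\mapsto(K,W,Z)$ and its inverse are smooth. When $m=n$, the blocks $W$ and $Z$ are absent.

**Lemma 2.7** Let $0\ne v\in\mathbb R^m$, $s=Ev$ and $y=As=(v,0)$. Then $U_\phi(H,s,y)$ has the parameters $(K_+,W,Z)$, where $K_+=U_\phi(K,v,v)$. The eigenvalues of $K_+$ lie between $\min\{1,\lambda_{\min}(K)\}$ and $\max\{1,\lambda_{\max}(K)\}$. With $\Psi(K)=\mathrm{tr}\,K+\mathrm{tr}\,K^{-1}$,

$$\Psi(K_+)\le\Psi(K)-\|K^{1/2}(v-K^{-1}v)\|^2/\|v\|^2. \tag{2.8}$$

**Proof:** We have $Hy=EKv$, $y^THy=v^TKv$ and $s^Ty=v^Tv$. Substitution in (1.4) gives the first statement.

Scale $v$ to length one and make it the first vector of an orthonormal basis. Then

$$K=\begin{pmatrix}\xi&b^T\\b&D\end{pmatrix},\qquad K_+=\begin{pmatrix}1&0\\0&D-(1-\phi)bb^T/\xi\end{pmatrix}.$$

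The lower block of $K_+$ lies between $D-bb^T/\xi$ and $D$. The first of these is the inverse of the lower block of $K^{-1}$, and the second is the lower block of $K$. This gives the eigenvalue bounds, and also

$$\mathrm{tr}\,K_+\le\mathrm{tr}\,K+1-v^TKv,\qquad\mathrm{tr}\,K_+^{-1}\le\mathrm{tr}\,K^{-1}+1-v^TK^{-1}v.$$

The sum of these inequalities is (2.8). ///

The eigenvalue bounds are due to Fletcher [21], and $\Psi$ plays the part of the potential of Byrd and Nocedal [22]. What matters in the singular case is that $W$ and $Z$ do not move.

## CHAPTER III. LOCAL CONVERGENCE

The analysis in [3] follows Stoer [23] and bounds $H_k$ by comparing it with $h(x^*)^{-1}$. We keep the plan of proving boundedness and linear convergence together, but there are two obstacles. The inverse does not exist. Also, the iterates generally do not tend to $x^*$, so the relative errors in $y_k\approx h(x^*)s_k$ need not be summable. Lemma 2.7 removes the first obstacle. We remove the second by choosing a new reference point at each stage of the induction.

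Assumption 1.2 is in force in this chapter and the next. We put

$$e(x)=(f(x)-f^*)^{1/2},\qquad e_k=e(x_k).$$

For nonnegative quantities, $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$. The implied constants may depend on $f,x^*,H_0,N,a$ and on the bound $\kappa$ below. They do not depend on the indices, on $x_0$, or on the choices made in the algorithm.

**Lemma 3.1** Near $x^*$ we have $e(x)\asymp\mathrm{dist}(x,S)\asymp\|g(x)\|$. For $\bar x\in S$ near $x^*$, the matrix $h(\bar x)$ is positive semidefinite of rank $m$, and its positive eigenvalues are uniformly bounded away from zero.

**Proof:** Points of $S$ near $x^*$ are local minimizers, so $g$ vanishes and $h$ is semidefinite there. Let $\bar x\in S$ be nearest to $x$ and let $z=x-\bar x$. Taylor's theorem gives $e(x)=O(\|z\|)$, $\|g(x)\|=O(\|z\|)$ and

$$g(x)^Tz=2e(x)^2+O(\|z\|^3).$$

Together with $e(x)^2\ge c\|z\|^2$, these prove the first statement.

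Let $w$ be an eigenvector of $h(\bar x)$ with eigenvalue $\lambda>0$. At $\bar x+tw$ the quotient $\|g\|^2/e^2$ tends to $2\lambda$ as $t\to0$. Hence $\lambda$ is bounded below by a positive constant. By continuity of the eigenvalues, the rank is $m$ for $\bar x$ near $x^*$. ///

**Proposition 3.2** For each $\kappa\ge1$ there are $\varepsilon_0>0$ and $\theta<1$ with the following property. Let $\|x_0-x^*\|\le\varepsilon\le\varepsilon_0$. Suppose that Algorithm A reaches $x_J$ with $g_J\ne0$, and that the eigenvalues of $H_0,\dots,H_J$ lie in $[1/\kappa,\kappa]$. Then step $J$ is well defined, and for $k\le J$

$$\|d_k\|\asymp\|s_k\|\asymp\|y_k\|\asymp e_k,\qquad\gamma_k\asymp-g_k^Td_k\asymp s_k^Ty_k\asymp e_k^2, \tag{3.3}$$

$$e_{k+1}\le\theta e_k,\qquad\|x_{k+1}-x^*\|=O(\varepsilon). \tag{3.4}$$

At a CG step, $\beta_k=O(e_k/e_{k-1})$. If $A=h(\bar x)$, where $\bar x\in S$ and $\|x_k-\bar x\|=O(e_k)$, then for small $\varepsilon$

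$$d_k^TAd_k\asymp e_k^2,\qquad\alpha_k=(1-\mu_k)\frac{-g_k^Td_k}{d_k^TAd_k}+O(e_k). \tag{3.5}$$

**Proof:** We use induction on $k$, and add the claim that $t_k=-g_k^Td_k/\gamma_k$ lies in $[\frac12,\frac32]$. The earlier steps keep $x_k$ within $O(\varepsilon)$ of $x^*$, so Lemma 3.1 gives $\gamma_k\asymp e_k^2$.

At a QN step, $t_k=1$ and $\|d_k\|=O(e_k)$.

At a CG step, the denominators in (2.2) are $\gamma_{k-1}$ and $(1-\mu_{k-1})t_{k-1}\gamma_{k-1}$, both $\asymp e_{k-1}^2$. The numerators are $O(e_{k-1}e_k)$, because $\|y_{k-1}\|\le\|g_k\|+\|g_{k-1}\|$. Therefore $\beta_k=O(e_k/e_{k-1})$ and

$$\|d_k\|/e_k=O(1+\|d_{k-1}\|/e_{k-1}).$$

Fewer than $N$ CG steps occur in succession, so $\|d_k\|=O(e_k)$ uniformly. By (2.3),

$$t_k=1+\mu_{k-1}t_{k-1}\beta_k\gamma_{k-1}/\gamma_k.$$

For Fletcher–Reeves the last term is at most $\frac13\cdot\frac32$ in modulus, as in Al-Baali [24]. For the other coefficients $\mu_{k-1}=O(e_k)$, and the term is $O(e_{k-1})$. This proves the claim on $t_k$. It follows that $-g_k^Td_k\asymp e_k^2$ and $\|d_k\|\asymp e_k$.

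Let $\bar x\in S$ be nearest to $x_k$, and put $A=h(\bar x)$ and $z=x_k-\bar x$. Then

$$-g_k^Td_k=-z^TAd_k+O(e_k^3)\le(z^TAz)^{1/2}(d_k^TAd_k)^{1/2}+O(e_k^3).$$

Hence $d_k^TAd_k\asymp e_k^2$, and $\tau=-g_k^Td_k/d_k^TAd_k\asymp1$. On any fixed bounded interval, $\varphi(t)=f(x_k+td_k)$ satisfies

$$\varphi''(t)=(1+O(e_k))\,d_k^TAd_k,\qquad\varphi'(t)=(t-\tau+O(e_k))\,d_k^TAd_k.$$

So $\alpha_k$ exists and equals $(1-\mu_k)\tau+O(e_k)$. Furthermore

$$e_k^2-e_{k+1}^2=\tfrac12\big((1-\mu_k^2)\tau^2+O(e_k)\big)\,d_k^TAd_k\asymp e_k^2,$$

which gives $\theta$. Also $s_k^Ty_k=-\alpha_k(1-\mu_k)g_k^Td_k\asymp e_k^2$, and the rest of (3.3) follows. The steps taken so far have total length $O(\sum_j\theta^je_0)=O(\varepsilon)$, which completes the induction.

Any other $\bar x$ allowed in (3.5) changes $A$ by only $O(e_k)$. ///

For $\bar x\in S$ near $x^*$ we introduce *coordinates adapted to $\bar x$*. We pass to an orthonormal eigenbasis of $h(\bar x)$ and scale the first $m$ variables so that this matrix becomes $\mathrm{diag}(I_m,0)$. By Lemma 3.1 the transformation and its inverse are uniformly bounded. Formulas (1.4) and (2.1)–(2.3) are invariant under it.

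Let $(K_k,W_k,Z_k)$ be the parameters of $H_k$ in these coordinates, and put $v_k=s_k'$. Let $i(k)$ be the last index not exceeding $k$ at which a QN step is taken.

**Proposition 3.6** In the situation of Proposition 3.2, let $\bar x\in S$ satisfy $\|x_k-\bar x\|=O(e_k)$ for $k\le J+1$, and let $\varepsilon$ be small. In coordinates adapted to $\bar x$ we have, for $k\le J$,

$$g_k''=O(e_k^2),\qquad y_k=(v_k,0)+O(e_k^2),\qquad\|v_k\|\asymp e_k. \tag{3.7}$$

If $H_{k+1}$ is an update, then

$$(K_{k+1},W_{k+1},Z_{k+1})=\big(U_{\phi_{k+1}}(K_k,v_k,v_k),\,W_k,\,Z_k\big)+O(e_{i(k)}). \tag{3.8}$$

**Proof:** The relations (3.7) follow from (3.3) and $g(x)=h(\bar x)(x-\bar x)+O(\|x-\bar x\|^2)$.

Fix a QN index $i$. For the at most $N$ indices $k$ with $i(k)=i$, we prove (3.8) together with

$$d_k''-W_kd_k'=O(e_ie_k). \tag{3.9}$$

By (2.6), $(Hg)''-W(Hg)'=Zg''$ for every vector $g$. This gives (3.9) for $k=i$.

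Suppose (3.9) holds for $k$. Then $(s_k,y_k)$ differs by $O(e_ie_k)$ from the pair $\big((v_k,W_kv_k),(v_k,0)\big)$ of Lemma 2.7. The update is unchanged when $s$ and $y$ are both divided by $e_k$. By (3.3), the arguments $(H_k,s_k/e_k,y_k/e_k)$ lie in a fixed compact subset of the open set where $H$ is positive definite and $s^Ty>0$. The parameters of the updated matrix are smooth functions on that open set, uniformly in $\phi$. Hence (3.8) follows from Lemma 2.7.

If step $k+1\le J$ is a CG step, then

$$d_{k+1}''-W_kd_{k+1}'=-Z_kg_{k+1}''+\beta_{k+1}(d_k''-W_kd_k')=O(e_ie_{k+1}).$$

The matrix $H_{k+1}$ is not reset, so $W_{k+1}=W_k+O(e_i)$. This gives (3.9) for $k+1$. The argument is repeated fewer than $N$ times, so the constants are uniform. ///

**Theorem 3.10** Let Assumption 1.2 hold, and let $H_0$, $N$ and $a$ be given. There is $\varepsilon>0$ such that, if $\|x_0-x^*\|\le\varepsilon$, Algorithm A is well defined, $H_k$ and $H_k^{-1}$ are uniformly bounded, and $e_{k+1}\le\theta e_k$ with $\theta<1$. The iterates converge to a point $x_\infty\in S$, and

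$$\|x_k-x_\infty\|\asymp e_k. \tag{3.11}$$

**Proof:** Say that a matrix has *size at most $B$* if $\|W\|\le B$ and the eigenvalues of $K$ and $Z$ lie in $[1/B,B]$. Choose $B\ge1$ so that $H_0$ has size at most $B$ in every adapted system. Then choose $\kappa$ so that a matrix of size at most $2B$ in some adapted system has its eigenvalues in $[1/\kappa,\kappa]$ in the original variables.

Assume that $H_0,\dots,H_J$ satisfy this eigenvalue bound and that $g_J\ne0$. Let $\bar x\in S$ be nearest to $x_{J+1}$. By Proposition 3.2,

$$\|x_k-\bar x\|\le\sum_{j=k}^{J}\|s_j\|+\mathrm{dist}(x_{J+1},S)=O(e_k),\qquad k\le J+1.$$

So Proposition 3.6 applies. By Lemma 2.7 and (3.8), the update at $k+1$ worsens each of the following by at most $O(e_{i(k)})$: the norm of $W$, the extreme eigenvalues of $Z$, and the numbers $\max\{1,\lambda_{\max}(K)\}$ and $\min\{1,\lambda_{\min}(K)\}$. A reset restores their initial values. Since

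$$\sum_{k\le J}e_{i(k)}\le N\sum_{k\le J}e_k=O(\varepsilon), \tag{3.12}$$

the matrix $H_{J+1}$ has size at most $2B$ when $\varepsilon$ is small, independently of $J$. This completes the induction.

Proposition 3.2 now holds for the whole run. The iterates converge, with $\|x_k-x_\infty\|=O(e_k)$ and $x_\infty\in S$. The opposite inequality in (3.11) follows from Lemma 3.1. ///

From now on we may take $\bar x=x_\infty$ in Propositions 3.2 and 3.6.

## CHAPTER IV. RATE OF CONVERGENCE

We call the line searches *asymptotically exact* if

$$|\mu_k|\le a\|g_k\|\quad\text{for all }k. \tag{4.1}$$

This is the condition of [3, Theorem 7.6]. Near $x^*$ it implies the bound $|\mu_k|\le1/3$ of Algorithm A.

Like Cohen [4] and Stoer [6], we compare the run with a run on a quadratic model. We alter the starting matrix of the model so that both runs begin along the same line. This is what produces the product in (1.3). Product estimates for full QN methods in the positive definite case are discussed in [9] and [10].

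**Theorem 4.2** Let Assumption 1.2 hold, and let $H_0$, $N$ and $a$ be given. There are $\varepsilon,C,C'>0$ such that every run of Algorithm A with $\|x_0-x^*\|\le\varepsilon$ and asymptotically exact searches converges to a point $x_\infty\in S$, and at every leading index $i$

$$\|x_{i+m}-x_\infty\|\le C\|x_i-x_\infty\|\big(\|x_{i+1}-x_\infty\|+|\mu_i|\big)\le C'\|x_i-x_\infty\|^2. \tag{4.3}$$

**Proof:** Convergence and the second inequality follow from Theorem 3.10 and (4.1). Put $\omega=e_i(e_{i+1}+|\mu_i|)$. By (3.11), it remains to show that $e_{i+m}=O(\omega)$. We may assume $e_{i+m}>0$. Define

$$\delta_i=e_i,\qquad\delta_k=\omega/e_k\quad(i<k\le i+m).$$

Then $e_k\le\delta_i\le\delta_{i+1}\le\dots\le\delta_{i+m}$. We will reach a contradiction if $\delta_{i+m}$ is below a certain positive constant, and this proves the theorem.

*Part 1: The model.* Let $A=h(x_\infty)$ and $q(x)=\frac12(x-x_\infty)^TA(x-x_\infty)$. The gradient of $q$ at $x_i$ is $\tilde g_i=g_i+O(e_i^2)$. Put

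$$u=\frac{\tilde g_i}{\|\tilde g_i\|},\qquad w=\frac{H_i(g_i-\tilde g_i)}{\|\tilde g_i\|},\qquad\tilde H_i=H_i+wu^T+uw^T-(u^Tw)uu^T.$$

Then $\tilde H_i=H_i+O(e_i)$ is positive definite, and $\tilde H_i\tilde g_i=H_ig_i=-d_i$.

Apply Algorithm A to $q$ from $x_i$ and $\tilde H_i$. Use exact searches and, at steps $i+1,\dots,i+m-1$, the same choices in (a)–(c) as the true run. Quantities of this model run carry a tilde. We claim that

$$\tilde g_k=g_k+O(\delta_ke_k),\qquad i\le k\le i+m, \tag{4.4}$$

and that for $i\le k<i+m$

$$\tilde H_k=H_k+O(\delta_k),\qquad\tilde\gamma_k=\gamma_k+O(\delta_ke_k^2),\qquad\tilde d_k=d_k+O(\delta_ke_k). \tag{4.5}$$

Both hold for $k=i$. Assume them for some $k<i+m$. Since $\delta_k$ is small, $\tilde g_k\ne0$ and the model takes step $k$.

*Part 2: The step.* The model steplength is $-\tilde g_k^T\tilde d_k/\tilde d_k^TA\tilde d_k$. By (3.3), (3.5) and $\mu_k=O(e_k)$, it equals $\alpha_k+O(\delta_k)$. Since $y_k=As_k+O(e_k^2)$, we obtain

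$$\tilde s_k=s_k+O(\delta_ke_k),\qquad\tilde y_k=y_k+O(\delta_ke_k). \tag{4.6}$$

If $k>i$, then $\delta_ke_k=\omega=\delta_{k+1}e_{k+1}$, and (4.4) follows for $k+1$.

If $k=i$, both runs search the same line. Thus $\tilde x_{i+1}=x_{i+1}-\zeta s_i$, where

$$\zeta=\frac{s_i^TA(x_{i+1}-x_\infty)}{s_i^TAs_i}=\frac{\mu_i\,g_i^Ts_i+O(e_ie_{i+1}^2)}{s_i^TAs_i}=O\Big(|\mu_i|+\frac{e_{i+1}^2}{e_i}\Big).$$

Therefore

$$\tilde g_{i+1}=A(x_{i+1}-x_\infty)-\zeta As_i=g_{i+1}+O(e_{i+1}^2+|\mu_i|e_i)=g_{i+1}+O(\omega),$$

which is again (4.4) for $k+1$.

*Part 3: The next direction.* Let $k+1<i+m$. Step $k+1$ is linked, so the matrix is kept or updated. By (4.6) and the smoothness of the update used in Proposition 3.6, $\tilde H_{k+1}=H_{k+1}+O(\delta_k)$. Hence

$$\tilde G_{k+1}\tilde g_{k+1}=G_{k+1}g_{k+1}+O(\delta_{k+1}e_{k+1}).$$

This gives the estimate for $\tilde\gamma_{k+1}$, and at a QN step the estimate for $\tilde d_{k+1}$.

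At a CG step, each numerator in (2.2) is $O(e_ke_{k+1})$ and differs from its model value by $O(\delta_{k+1}e_ke_{k+1})$. Each denominator is $\asymp e_k^2$ and differs from its model value by $O(\delta_ke_k^2)$. Consequently

$$\tilde\beta_{k+1}=\beta_{k+1}+O(\delta_{k+1}e_{k+1}/e_k),\qquad\tilde\beta_{k+1}\tilde d_k=\beta_{k+1}d_k+O(\delta_{k+1}e_{k+1}).$$

So (4.5) holds for $k+1$.

*Part 4: Conclusion.* The induction has $m$ stages, so its constants are uniform. Since $\|g_k\|\asymp e_k$, (4.4) shows that $\tilde g_i,\dots,\tilde g_{i+m}$ are all nonzero when $\delta_{i+m}$ is small enough. But $A$ has rank $m$, and this contradicts Lemma 2.4. ///

The number $m$ cannot be lowered in general. Take a quadratic for which $H_0A$ has $m$ distinct positive eigenvalues, and a point from which CG needs all $m$ steps. As this point is scaled toward the minimizer, the error after $m-1$ steps remains a fixed positive fraction of the initial error.

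We next show that the factor $\|x_{i+1}-x_\infty\|$ in (4.3) is a real gain when the matrix is retained.

**Theorem 4.7** Consider an infinite run as in Theorem 3.10, with $\mu_k\to0$ and only finitely many resets. Let $T$ be the set of $k$ for which step $k$ is a QN step and $H_{k+1}$ is an update. Then $\|x_{k+1}-x_\infty\|=o(\|x_k-x_\infty\|)$ as $k\to\infty$ in $T$.

**Proof:** Use coordinates adapted to $x_\infty$. By (2.8) and (3.8), each update satisfies

$$\Psi(K_{k+1})\le\Psi(K_k)-\|K_k^{1/2}(v_k-K_k^{-1}v_k)\|^2/\|v_k\|^2+O(e_{i(k)}).$$

Sum from the last reset and use (3.12) and $\Psi>0$. The subtracted terms tend to zero, so $d_k'-K_k^{-1}d_k'=o(e_k)$ for $k\in T$. At a QN step, (2.6) and (3.7) give $d_k'=-K_kg_k'+O(e_k^2)$. Hence

$$d_k'=-g_k'+o(e_k),\qquad k\in T. \tag{4.8}$$

Both $-g_k^Td_k$ and $d_k^Th(x_\infty)d_k$ now equal $\|g_k'\|^2+o(e_k^2)$, so $\alpha_k\to1$ in $T$ by (3.5). By (3.7),

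$$g_{k+1}=(g_k'+\alpha_kd_k',\,0)+O(e_k^2)=o(e_k).$$

The result follows from Lemma 3.1 and (3.11). ///

Theorems 4.2 and 4.7 give the following for the methods listed in Chapter II.

**Corollary 4.9** Let Assumption 1.2 and (4.1) hold, and let $x_0$ be sufficiently close to $x^*$ for the given $H_0$, $N$ and $a$.

1. Restarted CG, the Interleaved method and the VSCG method, with cycle length $N\ge m$, satisfy $\|x_{i+m}-x_\infty\|=O(\|x_i-x_\infty\|^2)$ for $i\equiv0\pmod N$.
2. In part 1, $O$ becomes $o$ if the searches are exact, there are only finitely many resets, and the matrix is updated after the first step of each cycle.
3. Broyden's restricted class converges Q-superlinearly and satisfies the estimate of part 1 for every $i$, with $o$ in place of $O$ if the searches are exact.

For $m=n$ we have $x_\infty=x^*$, and part 1 with $N=n$ is (1.1). Relation (4.8) is a singular form of the condition of Dennis and Moré [25], and it also covers a simpler line search.

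**Corollary 4.10** Let Assumption 1.2 hold and let $0<\eta<\frac12$. In Broyden's restricted class, replace (2.3) by the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with

$$f(x_k+\alpha_kd_k)\le f(x_k)+\eta\,\alpha_kg_k^Td_k.$$

For each $H_0$ and all $x_0$ sufficiently close to $x^*$, the run either terminates in $S$ or converges Q-superlinearly to a point of $S$, eventually with $\alpha_k=1$.

**Proof:** In the proof of Proposition 3.2, $\varphi''\asymp e_k^2$ on $[0,1]$ and $-\varphi'(0)\asymp e_k^2$. The new rule therefore gives $\alpha_k\asymp1$, and (3.3) and (3.4) remain true. For QN steps, only these two properties of the search were used in Proposition 3.6, Theorem 3.10 and the derivation of (4.8).

In adapted coordinates,

$$f(x)-f^*=\tfrac12\|(x-x_\infty)'\|^2+O(\|x-x_\infty\|^3),\qquad g_k'=(x_k-x_\infty)'+O(e_k^2).$$

So (4.8) gives $f(x_k+d_k)-f^*=o(e_k^2)$ and $g_k^Td_k=-2e_k^2+o(e_k^2)$. The unit step is eventually accepted, and then $e_{k+1}=o(e_k)$. ///

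## CHAPTER V. RESETTING

At a positive definite minimizer, a convergent run of Broyden's restricted class with exact searches is superlinear wherever it started [26], [27]. Resetting is then not needed for a superlinear rate. We shall see that the singular case is different.

### A. Methods That Reset

Call $x_k$ a *reset point* if $H_k$ is reset.

**Theorem 5.1** Consider a run of Algorithm A from any starting point, with asymptotically exact searches and infinitely many resets.

1. If a limit point $x^*$ of the reset points satisfies Assumption 1.2, then $x_k\to x^*$, and (4.3) holds with $x_\infty=x^*$ at all large leading indices.
2. If $f\in C^2(\mathbb R^n)$, the level set $\{f\le f(x_0)\}$ is compact and the searches are exact, then the reset points have limit points, and all of these are stationary.

**Proof:** The part of the run that follows a reset is itself a run with starting matrix $H_0$. Theorem 4.2 applies to it once the reset point is within $\varepsilon$ of $x^*$. The sequence therefore converges, and its limit must be $x^*$.

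In part 2, $g_k^Td_k=-\gamma_k<0$, and $f$ decreases along each step. Let $\|h\|\le M$ on the level set. Then $\alpha_k\ge\gamma_k/(M\|d_k\|^2)$, and $f$ decreases by at least $\gamma_k^2/(2M\|d_k\|^2)$. At a reset point this is at least a fixed positive multiple of $\|g_k\|^2$. Hence $g_k\to0$ along the reset points. ///

One need not know the rank in order to benefit from it.

**Corollary 5.2** Let Assumption 1.2 and (4.1) hold, with $N=n$. With $i$ the index of the last reset (initially $0$), reset at the first $k>i$ for which

$$\|g_k\|\le\|g_i\|^2\,\big|\log\|g_i\|\big|\qquad\text{or}\qquad k=i+n,$$

and let all other steps be linked. For $x_0$ sufficiently close to $x^*$, the R-order of convergence is at least $2^{1/m}$.

**Proof:** If no reset occurs before $i+m$, then $i$ is leading and $\|g_{i+m}\|=O(\|g_i\|^2)$. For small $\|g_i\|$, the first test is therefore met within $m$ steps. For each $p<2$, every late cycle thus reduces $\|g_i\|$ to at most $\|g_i\|^p$ in at most $m$ steps. The conclusion follows from (3.11) and the monotonicity of $e_k$. ///

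With CG steps alone between resets, this method uses $O(n)$ storage.

### B. A Linearly Convergent Quasi-Newton Run

We prescribe a self-similar sequence of points and gradients and then fit a function to it. This technique was used by Dai [28] and Mascarenhas [29] for examples of nonconvergence.

**Theorem 5.3** For every integer $p\ge3$ there are a function $f\in C^p(\mathbb R^3)$ satisfying Assumption 1.2 at $x^*=0$, with $f^*=0$ and $m=2$, a point $x_0$, a matrix $H_0$, and numbers $0<\sigma<\lambda<1$, for which the following holds. Every method of Broyden's restricted class, with the exact searches (2.3) and no resets, generates

$$x_k=\big((-\sigma)^k,\,0,\,\lambda^k\big),\qquad f(x_k)=\tfrac12\sigma^{2k}.$$

**Proof:** Put $\lambda=\sigma(1+\sigma)$. As $\sigma$ increases to $(\sqrt5-1)/2$, $\lambda$ increases to $1$. We may therefore fix $\sigma$ with $\sigma<\lambda^p<1$. Let $b=(1+\sigma)^2/(1-\lambda)$. Write $x=(u,z)\in\mathbb R^2\times\mathbb R$. The function will be

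$$f(u,z)=\tfrac12\|u+P(z)\|^2,\qquad P(z)=0\ \ (z\le0),\qquad P(\lambda z)=-\sigma P(z). \tag{5.4}$$

*Part 1: The function.* Near $z=1$ prescribe $P(z)=\big(b(z-1)+(z-1)^2,\,0\big)$. By (5.4) this also determines $P$ near $z=\lambda$. The segment from $x_0$ to $x_1$ is

$$u(t)=\big(1-(1+\sigma)t,\,0\big),\qquad z(t)=1-(1-\lambda)t,\qquad0\le t\le1.$$

Near its ends, $u(t)+P(z(t))$ has second component zero. Its first component is

$$1-(1+\sigma)(2+\sigma)t+(1-\lambda)^2t^2\quad\text{near }t=0,$$

$$-\sigma\big[1+(1-\lambda)^2(1-t)^2/\lambda^2\big]\quad\text{near }t=1.$$

In the second expression the linear term cancels because $\sigma b(1-\lambda)/\lambda=1+\sigma$.

Since $1>\sigma$, there is a smooth positive function $\rho$ on $[0,1]$ that agrees near the ends with the moduli of these expressions and has $\rho'<0$ on $[0,1)$. Take a smooth $\psi$ equal to $0$ near $t=0$ and to $\pi$ near $t=1$. Define $P$ on $[\lambda,1]$ by

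$$P(z(t))=\rho(t)\big(\cos\psi(t),\,\sin\psi(t)\big)-u(t),$$

and extend it by (5.4). The pieces fit smoothly for $z>0$.

We have $P^{(j)}(\lambda z)=-\sigma\lambda^{-j}P^{(j)}(z)$ and $\sigma<\lambda^p$. So $P^{(j)}(z)\to0$ as $z\downarrow0$ for $j\le p$, and $f\in C^p$. The point $(-P(z),z)$ is a minimizer at distance $(2f(u,z))^{1/2}$ from $(u,z)$. Hence Assumption 1.2 holds, with $h(0)=\mathrm{diag}(1,1,0)$.

*Part 2: The iterates.* The matrix $L=\mathrm{diag}(-\sigma,-\sigma,\lambda)$ satisfies $Lx_k=x_{k+1}$ and $f(Lx)=\sigma^2f(x)$. On the first segment $f=\rho^2/2$. Therefore, for every $k$, $s_k$ is a descent direction at $x_k$, and $x_{k+1}$ is the first stationary point along it. It is also a strict local minimizer on that line.

From $g_0=(1,0,b)$ and $g(Lx)=\sigma^2L^{-1}g(x)$ we get

$$g_k=\Big((-\sigma)^k,\ 0,\ b\big(\tfrac{\sigma}{1+\sigma}\big)^k\Big),\qquad s_k=\big(-(1+\sigma)(-\sigma)^k,\ 0,\ -(1-\lambda)\lambda^k\big).$$

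All these vectors lie in the plane $\Pi$ where the second coordinate vanishes. Moreover

$$y_k^Ts_{k+1}=\sigma^{2k}\big[-\sigma(1+\sigma)^2+\lambda(1+\sigma)\big]=0. \tag{5.5}$$

Let $H_0=U_1(I,-s_0,g_0)$. It is positive definite, leaves $\Pi$ invariant, and gives $d_0=s_0$.

Suppose the method has generated $x_0,\dots,x_{k+1}$. Since $s_j^Ty_j=-g_j^Ts_j>0$ for $j\le k$, the matrix $H_{k+1}$ is positive definite. By (1.4) it leaves $\Pi$ invariant. So $d_{k+1}$ is a descent direction in $\Pi$, and

$$y_k^Td_{k+1}=-s_k^Tg_{k+1}=0.$$

By (5.5), $d_{k+1}$ is a positive multiple of $s_{k+1}$, and the next point is $x_{k+2}$. ///

The tails of this run start arbitrarily close to $x^*$. Thus the neighborhood in Theorem 4.2 cannot be chosen independently of $H_0$. By Theorem 5.1, any run of a combined method on the same function that converges to $x^*$, with exact searches and infinitely many resets, is two-step quadratically convergent at its leading indices.
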